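# Exact Minimax Constants for Tracking Drifting Strategies through a Known Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic minimax error, including its constant, for tracking a drifting behavioural strategy through any known identifiable channel $B$ under adaptive visitation. Mannen proved the simultaneous bound $O\big((\kappa^2 mL\log(mT/\eta)/(\delta T))^{1/3}\big)$ and left open the roles of the logarithm, the alphabet size $m$ and the channel geometry. We show that the minimax error is
$$(1+o(1))\,\varrho(B)\Big(\frac{2L\log(T^{1/3}/\eta)}{\delta T}\Big)^{1/3},$$
where $\varrho(B)$ is an optimal-recovery radius in the Fisher metric of the channel. The two-point method can miss this constant, and the supremum of the ratio is exactly $2^{1/6}$. For two actions we attain the exact constant without knowing $L$ or $\delta$; for more actions the price is below $\sqrt2$. Finally, a convex program that uses neither parameter improves the earlier bound in finite samples. On a family of guessing channels it gains a polynomial factor in the alphabet size and is minimax up to an absolute constant.

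## 1 Classical Sharp Tracking Rate

Korostelev [6] found the exact sup-norm minimax constant in Gaussian Hölder regression. Donoho [1] explained it through optimal recovery, in which the noise is replaced by an adversary with a fixed energy budget. We will need the one-sided version of their calculation.

Let $z$ be a $v$-Lipschitz function from $[0,\infty)$ to a Euclidean space, and suppose we see $y$ with $\iota\int\|z-y\|_2^2\le1$. Take $K_h(\tau)=2(h-\tau)_+/h^2$ with $h^3=3/(v^2\iota)$. By Cauchy–Schwarz,
$$\Big\|z(0)-\int K_hy\Big\|_2\le \frac{vh}3+\frac2{\sqrt{3h\iota}}=\Big(\frac{3v}{\iota}\Big)^{1/3}.\tag{1}$$
The ramps $\pm v(h-\tau)_+$ along a unit vector are both compatible with $y=0$, so (1) cannot be improved.

In Mannen's problem [9], drift, loss and noise are measured in three different norms. A pair of opposite ramps need no longer be the hardest configuration.

## 2 The Observation Model and Its Geometry

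We use the model of [9]. Fix an information set with $k\ge2$ actions, and let $p_s\in\Delta_k$ be the strategy there at round $s\le T$. The indicator $V_s$ records a recognized visit. On a visit, a hidden action is drawn from $p_s$ and passed through a column-stochastic matrix $B\in\mathbb R^{m\times k}$, giving a signal $O_s$. We discard signals that are never emitted.

Write $u$ for the uniform strategy and $\mathcal Z=\{x\in\mathbb R^k:\sum_a x_a=0\}$. On $\mathcal Z$ we have $\|x\|_2\le\|x\|_1/\sqrt2$.

**Conditioning.** The two channel parameters considered in [9] are
$$\kappa=\sup_{0\ne v\perp\mathbf 1}\frac{\|B^+v\|_2}{\|v\|_2},\qquad \chi^2=\sup_{q\in B\Delta_k}\big\|B^+(\operatorname{diag}q-qq^\top)B^{+\top}\big\|_{\rm op}.$$
For $B$ of full column rank, $\chi\le\kappa$, and $v=B(e_1-e_2)$ shows that $\kappa\ge1$.

**Fisher geometry.** For $p$ in the relative interior of $\Delta_k$, $x\in\mathcal Z$ and $z:[0,\infty)\to\mathcal Z$, put
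$$|x|_p^2=\sum_o\frac{(Bx)_o^2}{(Bp)_o},\qquad \|z\|_p^2=\int_0^\infty|z(\tau)|_p^2\,d\tau .$$
We write $\|z\|_{p,H}$ when the integral is over $[0,H]$, and $\operatorname{Lip}z$ for the Lipschitz constant in $\ell_1$. Let $\iota$ be the infimum of $|x|_p^2$ over $p$ and Euclidean unit vectors $x\in\mathcal Z$. Since $|x|_p^2\ge\|Bx\|_1^2\ge2\|Bx\|_2^2$, we have $\iota\ge2/\kappa^2$.

Let $\operatorname{rad}S$ be the radius of the smallest Euclidean ball containing $S$. Define
$$\varrho(B)=\sup_{p,\,y}\ \operatorname{rad}\{z(0):\operatorname{Lip}z\le1,\ \|z-y\|_p\le1\},$$
$$\omega(B)=\sup_p\ \sup\{\|z(0)\|_2:\operatorname{Lip}z\le1,\ \|z\|_p\le1\},$$
where $y$ ranges over measurable $\mathcal Z$-valued functions. Taking half-differences shows that $\omega$ is the value obtained when the first supremum is restricted to two-point sets. If the bounds $(1,1)$ are replaced by $(L,\nu)$, rescaling time and amplitude multiplies both constants by $L^{1/3}\nu^{2/3}$.

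By (1),
$$\omega(B)\le\varrho(B)\le\big(3/(\sqrt2\,\iota)\big)^{1/3}.\tag{2}$$
The ramps give equality throughout whenever the infimum $\iota$ is approached along some direction $e_a-e_{a'}$. This covers every channel with $k=2$. It also covers directly observed actions for every $k$, where $\iota=2$.

## 3 Assumptions

These are the assumptions of [9]. The path $(p_s)$ is deterministic, and $\mathcal F_s$ is the history through round $s$.

**Assumption 1** (Visitation). *Almost surely, $\Pr(V_s=1\mid\mathcal F_{s-1})\ge\delta$.*

**Assumption 2** (Signal law). *Given $\mathcal F_{s-1}$ and $V_s=1$, the signal $O_s$ has law $Bp_s$.*

**Assumption 3** (Drift). *For all $s,t$, $\|p_s-p_t\|_1\le L|s-t|/T$.*

**Assumption 4** (Identifiability). *The known matrix $B$ has rank $k$.*

An estimate $\hat p_t$ may use the visits and signals through round $t$, and independent auxiliary randomness.

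## 4 Main Theorem

Given a starting round $t_0$, let $R_T$ be the infimum of those $\varepsilon$ for which some estimator satisfies
$$\Pr\Big(\max_{t_0\le t\le T}\|\hat p_t-p_t\|_2>\varepsilon\Big)\le\eta$$
for all paths and visitation mechanisms obeying Assumptions 1–4.

**Theorem 1.** *Fix $B$, $L>0$, $\delta\in(0,1]$ and $\eta_0<1$. Let $\eta=\eta_T\le\eta_0$ satisfy $\log(1/\eta)=o(T)$, and put*
$$\ell=\log(T^{1/3}/\eta),\qquad r=\big(2\ell/(\delta T)\big)^{1/3}.$$
*If $t_0\le T/2$ and $t_0/(rT)\to\infty$, then*
$$R_T=(1+o(1))\,\varrho(B)\,L^{1/3}r\qquad(T\to\infty).$$

In particular, (2) gives
$$R_T\le(1+o(1))\Big(\frac{\sqrt2\,L\log(T/\eta^3)}{\iota\,\delta T}\Big)^{1/3}\le(1+o(1))\Big(\frac{\kappa^2L\log(T/\eta^3)}{\sqrt2\,\delta T}\Big)^{1/3}.\tag{3}$$
The first relation is an equality for $k=2$, and both are equalities for direct observation.

**Remark 1** (The three questions of [9]). The logarithm is necessary even at fixed confidence. The channel enters exactly through $\varrho(B)$. There is no factor depending on $m$ as such: splitting a signal into equiprobable copies leaves $\varrho(B)$ unchanged.

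**Theorem 2** (Unknown drift and visitation rates). *Let $t_0/(T^2\log T)^{1/3}\to\infty$. There is an estimator, depending only on $B$, $T$ and $t_0$, such that for every $L>0$, $\delta\in(0,1]$ and $\epsilon>0$,*
$$\Pr\bigg(\max_{t_0\le t\le T}\|\hat p_t-p_t\|_2>(1+\epsilon)\sqrt{2-\tfrac2k}\ \omega(B)\Big(\frac{2L\log T}{3\delta T}\Big)^{1/3}\bigg)\to0$$
*uniformly under Assumptions 1–4.*

Since $\omega\le\varrho$, at fixed confidence this is exactly minimax for $k=2$, and within a factor $\sqrt{2-2/k}$ in general. The next result lets all parameters vary together.

**Theorem 3** (Finite samples). *Let $\eta\in(0,1)$, $\Lambda=\log(4T/\eta)$ and $\gamma=L/(\delta T)>0$. There is an estimator, given by a convex program of polynomial size and using neither $L$ nor $\delta$, for which the following hold with probability at least $1-\eta$, with an absolute constant $C$.*

*(a) For all $w\le t\le T$, $\ \|\hat p_t-p_t\|_2\le C\big(Lw/T+\kappa\sqrt{\Lambda/(\delta w)}\big)$.*

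*(b) If $\gamma(\sqrt k+\Lambda)\le\chi^4/\kappa^3$, then for all $t\le T$ with $\delta t\ge C(\chi^2k(k+\Lambda)/\gamma^2)^{1/3}$,*
$$\|\hat p_t-p_t\|_2\le C\big(\gamma\chi^2(\sqrt k+\Lambda)\big)^{1/3}.$$

Part (a) removes $m$ from the bound of [9], by the route suggested there. Part (b) can be polynomially smaller still, and Proposition 3 shows that its $\sqrt k$ is necessary.

### 4.1 Proof of the Upper Bound in Theorem 1

The lower bound is Proposition 1 below. Fix $K\ge L$ and a small $\theta>0$ such that $H=1/\theta$ is an integer. In this subsection and the next, $C$ depends only on $B$ and $K$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with $\theta$ fixed, uniformly over visitation mechanisms and paths with $L\le K$.

**Lemma 1 (finite windows).** *For functions on $[0,H]$, $L'\le2K$ and $\nu\le2$,*
$$\operatorname{rad}\{z(0):\operatorname{Lip}z\le L',\ \|z-y\|_{p,H}\le\nu\}\le\varrho(B)(L'+C\theta)^{1/3}\nu^{2/3}.$$
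*If $\operatorname{Lip}z\le L'$ and $\|z\|_{p,H}\le4$, then $\|z(0)\|_2\le\omega(B)(L'+C\theta)^{1/3}\|z\|_{p,H}^{2/3}$.*

*Proof.* Fix one feasible $z^1$ and let $\varphi(\tau)=1-\tau/H$. Replace each feasible $z$ by $z^1+\varphi(z-z^1)$, and $y$ by $z^1+\varphi(y-z^1)$. Extend all these functions by the constant $z^1(H)$. The values $z(0)$ are unchanged, and the distances to $y$ do not increase.

Since $\|z-z^1\|_{p,H}\le4$, every unit interval contains a point where $\|z-z^1\|_1\le C$. The Lipschitz condition extends this bound to all of $[0,H]$. Tapering therefore raises the Lipschitz bound by at most $C/H$, and scaling proves the first claim. The second follows in the same way with $z^1=0$. ∎

**Block statistics.** Put
$$b=\lfloor\theta^2rT\rfloor,\qquad n=\lfloor(1-\theta)\delta b\rfloor,\qquad D=\theta^{-3},$$
so that $nr^2\sim2(1-\theta)\theta^2\ell$. Block $j$ consists of rounds $(j-1)b+1,\dots,jb$. Call it *full* if it has at least $n$ visits.

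Retain the first $n$ signals of each block, and replace each independently, with probability $\theta$, by a draw from $Bu$. A signal retained at round $s$ then has conditional law $B\pi_s$, where $\pi_s=(1-\theta)p_s+\theta u$. Let $\hat q_j$ be the empirical distribution in block $j$. Let $\hat\pi_j$ be the Euclidean projection of $B^+\hat q_j$ onto $\Delta^\theta=(1-\theta)\Delta_k+\theta u$.

For $\pi\in\Delta^\theta$, let $\Gamma_\pi v$ minimize $\sum_o(v-Bx)_o^2/(B\pi)_o$ over $x\in\mathcal Z$. This linear map is continuous in $\pi$. For $x\in\mathcal Z$ and $v\in\mathbb R^m$,
$$\Gamma_\pi Bx=x,\qquad |\Gamma_\pi v|_\pi\le C\theta^{-1/2}\|v\|_1,\qquad |x|_\pi\le C\theta^{-1/2}\|x\|_1.\tag{4}$$

For $j\ge D$, define the rescaled path and data on $[0,H]$ by
$$z_j(\tau)=\frac{\pi_{jb-\tau b/\theta^2}-u}{r},\qquad y_j(\tau)=\frac{\Gamma_{\hat\pi_j}(\hat q_{j-i}-Bu)}{r}\quad\text{for } i\theta^2\le\tau<(i+1)\theta^2 .$$
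Here $\pi_s$ is interpolated linearly and $\pi_0=\pi_1$, so $\operatorname{Lip}z_j\le L$. A *step function* will mean a $\mathcal Z$-valued function constant on these $D$ intervals. Write $\|\cdot\|_j=\|\cdot\|_{\pi_{jb},H}$, with inner product $\langle\cdot,\cdot\rangle_j$.

**Lemma 2 (independent noise).** *There are random step functions $\xi_j$, mutually independent along any set of indices spaced at least $D$ apart, with the following properties.*

*(i) Uniformly over step functions $v$ with $\|v\|_j=1$, and over $x$ in compact subsets of $(0,\infty)$, for large $T$,*
$$\Pr(\langle v,\xi_j\rangle_j\ge x)=e^{-((1-\theta)x^2+o(1))\ell},\qquad \Pr(\|\xi_j\|_j\ge x)\le e^{-(1-2\theta)x^2\ell}.$$

*(ii) With probability $1-o(\eta)$, all blocks are full and, for every $j\ge D$,*
$$\hat\pi_j-\pi_{jb}=O(r),\qquad\|y_j-z_j-\xi_j\|_j\le C\theta,\qquad\|\xi_j\|_j\le1+2\theta .$$

*Proof.* When a signal is retained in block $j$, couple it maximally to an ideal signal of conditional law $B\pi_{jb}$. If the block is not full, complete its ideal sample with fresh draws. The successive conditional laws of the ideal signals are deterministic, so these signals are independent. Let $q_j^\circ$ be their empirical distribution in block $j$. On the $i$th interval set
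$$\xi_j=r^{-1}\Gamma_{\pi_{jb}}\big(q^\circ_{j-i}-B\pi_{(j-i)b}\big).$$

(i) If $v$ has values $v_i$, the normal equations for $\Gamma$ give
$$\langle v,\xi_j\rangle_j=\frac{\theta^2}{r}\sum_{i<D}\sum_o\frac{(Bv_i)_o}{(B\pi_{jb})_o}\big(q^\circ_{j-i}-B\pi_{(j-i)b}\big)_o .$$
This is a sum of independent centred terms of size $O(1/(nr))$. Since $\sum_o(Bv_i)_o=0$ and $\pi_{(j-i)b}-\pi_{jb}=O(r)$, its variance is asymptotic to $\theta^2/(nr^2)\sim1/(2(1-\theta)\ell)$.

Kolmogorov's exponential bounds [15, §5.2] apply to any sum $S$ of independent centred terms bounded by $c$, with total variance $V$. They give $\log\Pr(S\ge x)\sim-x^2/(2V)$ when $x^2/V\to\infty$ and $xc/V\to0$. Here $xc/V=O(r)$, so the first estimate follows. The second follows from a fine finite net of the unit sphere of step functions, whose dimension $D(k-1)$ is fixed.

(ii) There are $o(T^{1/3})$ blocks, so failure probability $O(e^{-\ell})$ per block suffices. Three bounds achieve this for large $T$.

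- By Assumption 1 and the Chernoff bound, a block is full except with probability $e^{-\theta^2\delta b/2}$. Here $b/\ell\to\infty$.
- Each coupling fails with conditional probability at most $K\theta^2r/2$. In a full block, therefore, $\|\hat q_j-q_j^\circ\|_1\le2K\theta^2r$ except with probability $e^{-nK\theta^2r/6}$. Here $nr/\ell\to\infty$.
- By Hoeffding's inequality, $q_j^\circ-B\pi_{jb}=O(r)$ except with probability $e^{-\ell}$.

On these events $\hat\pi_j-\pi_{jb}=O(r)$, and replacing $\Gamma_{\pi_{jb}}$ by $\Gamma_{\hat\pi_j}$ changes $\xi_j$ by $o(1)$. By (4), the coupling error and the variation of $z_j$ within a step each contribute at most $C\theta^{3/2}$ pointwise. Over $[0,H]$ they contribute at most $C\theta$. Finally, apply (i) with $x=1+2\theta$. ∎

**Combining.** On the event in (ii),
$$\|y_j-z_j\|_{\hat\pi_j,H}\le\nu:=1+C\theta\quad\text{for all }j\ge D.\tag{5}$$
Let $x_j$ be the centre of the smallest ball containing
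$$\{z(0):\operatorname{Lip}z\le L,\ \|z-y_j\|_{\hat\pi_j,H}\le\nu\}.$$
For $jb\le t<(j+1)b$, output the projection of $u+rx_j/(1-\theta)$ onto $\Delta_k$. Output $u$ whenever the construction is undefined.

The set contains $z_j(0)=(1-\theta)(p_{jb}-u)/r$. By Lemma 1 the error is at most
$$r\Big[\frac{\varrho(B)(L+C\theta)^{1/3}\nu^{2/3}}{1-\theta}+L\theta^2\Big].$$
Eventually $t_0\ge Db$. Letting $T\to\infty$ and then $\theta\to0$ proves the upper bound. ■

### 4.2 Proof of Theorem 2

Large noise occurs alongside a given local shape of the path only after that shape has occurred many times. By then, equally large noise has also occurred in the direction that exposes the shape's drift. We use this to calibrate the estimator from its own past.

Run the preceding construction with $\ell=\frac13\log T$, so that its failure probability is $o(1)$. For now, suppose that $\delta$ and a bound $K\ge L$ are known. Define
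$$d_j(f,L')=\inf_{\operatorname{Lip}z\le L'}\|f-z\|_{\hat\pi_j,H},\qquad \hat L_j=\min\{L'\ge0: d_i(y_i,L')\le\nu\text{ for all }D\le i\le j\}.$$
By (5), $\hat L_j\le L$.

**Lemma 3 (self-calibration).** *With probability $1-o(1)$, for every $j\ge D$,*
$$d_j(z_j,\hat L_j)+\|y_j-z_j\|_{\hat\pi_j,H}\le\nu':=1+C\sqrt\theta .$$

*Proof.* By Arzelà–Ascoli, the pairs $(\pi_{jb},\,z_j-z_j(0))$ lie in a fixed compact set. Partition it into finitely many cells, independently of $T$ and the path. Choose the cells so small that, within each, the norms agree to a factor $1+\theta$ and the centred functions are within $\theta$ in these norms.

Let $N_j$ count the indices $i\in[D,j]$ in the cell of $j$, and put $s_j=\sqrt{(\log N_j)/\ell}$. These numbers are deterministic, and $s_j\le1$ for large $T$. By Lemma 2(i),
$$\Pr(\|\xi_j\|_j\ge s_j+4\theta)\le e^{-(s_j+\theta)^2\ell}\le N_j^{-1}e^{-\theta^2\ell}.$$
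Since $\sum_jN_j^{-1}=O(\log T)$, with probability $1-o(1)$ we have
$$\|y_j-z_j\|_j\le s_j+C\theta\quad\text{for all }j.\tag{6}$$

Now suppose $s_j\ge3\theta$, and fix a step function $v$ with $\|v\|_j=1$. For $i$ in the same cell, the functional $\langle v,\cdot\rangle_j$ has norm between $1/(1+\theta)$ and $1+\theta$ with respect to $\|\cdot\|_i$. Lemma 2(i) gives
$$\Pr(\langle v,\xi_i\rangle_j\ge s_j-2\theta)\ge e^{-((s_j-\theta)^2+o(1))\ell}\ge N_j^{-1}e^{\theta^2\ell}.$$
At least $N_j/D$ of these indices $i\le j$ are spaced at least $D$ apart. The probability that none of their events occurs is at most $\exp(-e^{\theta^2\ell}/D)$.

Take a union bound over $j$ and a finite $\theta$-net of directions, and use the bound on $\|\xi_i\|_i$ in Lemma 2(ii). With probability $1-o(1)$, for every such $j$ and every unit step function $v$, some $i\le j$ in the cell of $j$ satisfies
$$\langle v,\xi_i\rangle_j\ge s_j-C\theta.\tag{7}$$

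Fix $j$ and work in $\|\cdot\|_j$, which agrees with $\|\cdot\|_{\hat\pi_j,H}$ to a factor $1+o(1)$. Let $z^*$ be the projection of $z_j$ onto the closed convex set $\mathcal L=\{\operatorname{Lip}z\le\hat L_j\}$, and let $d=\|z_j-z^*\|_j$. By (6), it suffices to prove $d+s_j\le1+C\sqrt\theta$.

This is immediate if $d\le\sqrt\theta$. If $s_j<3\theta$, it follows from (6) and $d_j(y_j,\hat L_j)\le\nu$.

Otherwise, $v=(z_j-z^*)/d$ has Lipschitz constant at most $2K/\sqrt\theta$. By (4), it is within $C\sqrt\theta$ of a unit step function. Choose $i$ for that step function by (7). Up to an additive constant function, which does not affect distance to $\mathcal L$, the function $y_i$ is within $C\theta$ of $z_j+\xi_i$. Also $\langle v,z-z^*\rangle_j\le0$ for all $z\in\mathcal L$. The definition of $\hat L_j$ therefore gives
$$1+C\theta\ge\operatorname{dist}(z_j+\xi_i,\mathcal L)\ge d+\langle v,\xi_i\rangle_j\ge d+s_j-C\sqrt\theta.\qquad∎$$

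Let $\mathcal C_j$ be the set of pairs $(z,L')$ satisfying
$$\hat L_j\le L'\le K,\qquad\operatorname{Lip}z\le L',\qquad d_j(z,\hat L_j)+\|y_j-z\|_{\hat\pi_j,H}\le\nu'.$$
This set does not use $L$, and by Lemma 3 it contains $(z_j,L)$.

**Lemma 4 (compatibility).** *To each $(z,L')\in\mathcal C_j$ attach the ball with centre $z(0)$ and radius $\omega(B)\nu'^{2/3}(L'+C\theta)^{1/3}$. Any two of these balls intersect.*

*Proof.* Label a pair by $(z,\alpha)$, where $\alpha=(L'+C\theta)^{1/3}$, and put $\alpha_0=(\hat L_j+C\theta)^{1/3}$. Measure function norms in units of $\nu'$ and Euclidean distances in units of $\omega(B)\nu'^{2/3}$. Lemma 1 gives
$$\|z(0)-z'(0)\|_2\le(\alpha^3+\alpha'^3)^{1/3}\|z-z'\|^{2/3}.\tag{8}$$
We must bound the left side by $\alpha+\alpha'$.

The function $\psi(x)=(x-1)^{3/2}/\sqrt{x^3+1}$ increases on $[1,\infty)$ and satisfies
$$(x^3+1)^{1/3}(2-\psi(x))^{2/3}\le x+1.\tag{9}$$
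Indeed, (9) says $(x+1)^{3/2}+(x-1)^{3/2}\ge2\sqrt{x^3+1}$. Squaring reduces this to $(x^2-1)^{3/2}\ge(x-1)^2(x+2)$, which holds because $(x+1)^3-(x-1)(x+2)^2=3x+5>0$.

Call $(z,\alpha)$ *close* if $\|y_j-z\|\le1-\psi(\alpha/\alpha_0)$. Two close pairs with $\alpha\ge\alpha'$ satisfy $\|z-z'\|\le2-\psi(\alpha/\alpha')$. By (8) and (9), their balls intersect.

If a member $(z,\alpha)$ of $\mathcal C_j$ is not close, then $d_j(z,\hat L_j)<\psi(\alpha/\alpha_0)$. Its projection $z^*$ onto the $\hat L_j$-Lipschitz functions has $\|y_j-z^*\|\le1$, so $(z^*,\alpha_0)$ is close. By (8), $\|z(0)-z^*(0)\|_2\le\alpha-\alpha_0$. Thus every ball contains the ball of a close pair. ∎

**Combining.** Pairwise intersecting balls in $\mathcal Z$ have a common point after their radii are multiplied by $\sqrt{2-2/k}$. This is a known form of Jung's theorem (see [4]), and we include the short proof.

By Helly's theorem it suffices to treat $k$ balls, with centres $c_i$ and radii $r_i$. For any numbers $g_i$, the minimax theorem gives
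$$\min_x\max_i\big(\|x-c_i\|_2^2-g_i\big)=\max_{\mu}\big(\operatorname{Var}_\mu c-\mathbb E_\mu g\big),\tag{10}$$
where $\mu$ ranges over probability weights and $\operatorname{Var}_\mu c=\mathbb E_\mu\|c-\mathbb E_\mu c\|_2^2$. With $g_i=(2-2/k)r_i^2$, the right side is nonpositive because
$$\operatorname{Var}_\mu c\le\sum_{i<i'}\mu_i\mu_{i'}(r_i+r_{i'})^2=\sum_i\mu_ir_i^2+\Big(\sum_i\mu_ir_i\Big)^2-2\sum_i\mu_i^2r_i^2\le\Big(2-\frac2k\Big)\sum_i\mu_ir_i^2 .$$

Choose $x_j$ in all the enlarged balls of Lemma 4, and form $\hat p_t$ as before. With probability $1-o(1)$, for every $L\le K$ obeyed by the path, the error is at most
$$r\Big[\sqrt{2-\tfrac2k}\ \frac{\omega(B)\nu'^{2/3}(L+C\theta)^{1/3}}{1-\theta}+K\theta^2\Big].\tag{11}$$

**Removing the remaining inputs.** Take $K$ to be an integer, and run the procedure for each $\delta'\in\{1/K,2/K,\dots,1\}$. Assumption 1 was used only to make blocks full. Hence, with probability $1-o(1)$, each run satisfies its own bound (11) until its first block that is not full.

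At each round use the largest $\delta'$ whose completed blocks are all full. If $\delta\ge1/K$, this value is at least $\delta-1/K$ throughout, with probability $1-o(1)$.

For each $K$, choose $\theta$ so that the bracket in (11) is within $1/K$ of its limit as $\theta\to0$, uniformly in $L\le K$. For all sufficiently large $T$, every run then starts before $t_0$ and the failure probability is at most $1/K$. Letting $K$ increase slowly enough with $T$ proves the theorem. ■

### 4.3 Proof of Theorem 3

Here $C$ is absolute. Let $\|x\|_{[j]}$ be the sum of the $j$ largest absolute coordinates of $x$, and put $h_j=\Lambda+j\log(ek/j)$.

**Concentration.** Let $s_i$ be the time of the $i$th visit. Set $X_i=B^+(e_{O_{s_i}}-Bp_{s_i})$, or $X_i=0$ if there is no such visit. These are martingale differences for the histories stopped just before successive signals. They have norm at most $\sqrt2\kappa$ and conditional covariance at most $\chi^2I$.

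We use two inequalities for a sum $S$ of $n$ martingale differences bounded by $c$. In Euclidean space, $\Pr(\|S\|_2\ge x)\le2e^{-x^2/(2nc^2)}$ [13]. In the scalar case, with total conditional variance at most $V$, $\Pr(S\ge x)\le e^{-x^2/(2V+2cx)}$ [3].

Apply the second to the at most $(2ek/j)^j$ vectors in $\{0,\pm1\}^k$ with $j$ nonzero entries. By a union bound, with probability at least $1-\eta/2$, for all $n$ and $j$, every average $\xi$ of $n$ consecutive $X_i$ satisfies
$$\|\xi\|_2\le A_n:=C\kappa\sqrt{\Lambda/n},\qquad \|\xi\|_{[j]}\le A_{n,j}:=C\sqrt j\,\big(\chi\sqrt{h_j/n}+\kappa h_j/n\big).$$
By the Chernoff bound, with probability at least $1-\eta/2$, every interval of $w\ge16\Lambda/\delta$ rounds contains at least $\delta w/2$ visits. For $n\ge\Lambda$, the strategies at the last $n$ visits are then within $16\gamma n$ of $p_t$ in $\ell_1$.

**The estimator.** At round $t$, let $Y_n$ be $B^+$ times the empirical distribution of the last $n$ signals. Minimize $\gamma'\ge0$ over $x\in\Delta_k$ subject to
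$$\|x-Y_n\|_2\le\gamma'n+A_n,\qquad\|x-Y_n\|_{[j]}\le\gamma'n+A_{n,j}$$
for all available $n\ge\Lambda$ and all $j\le k$. Output a minimizing $x$. On the events above, $(p_t,16\gamma)$ is feasible, so $e=\hat p_t-p_t$ satisfies
$$\|e\|_2\le32\gamma n+2A_n,\qquad\|e\|_{[j]}\le32\gamma n+2A_{n,j}.$$

**Optimization.** For (a), take $n=\lceil\delta w/2\rceil$ if $\delta w\ge16\Lambda$. Otherwise the claim is trivial, since $\kappa\ge1$.

For (b), take $n_j=\lceil2(\chi^2jh_j/\gamma^2)^{1/3}\rceil$. Since $h_j/\sqrt j\le2(\sqrt k+\Lambda)$, the condition on $\gamma$ gives $n_j\ge(\kappa/\chi)^2h_j\ge\Lambda$. So the first term of $A_{n_j,j}$ dominates. The condition on $t$ makes $n_j$ signals available.

The $j$th largest absolute coordinate of $e$ is therefore at most $\|e\|_{[j]}/j\le C(\gamma\chi^2h_j/j^2)^{1/3}$. Summing the squares,
$$\|e\|_2^2\le C(\gamma\chi^2)^{2/3}\sum_{j\le k}\Big(\frac{\Lambda^{2/3}}{j^{4/3}}+\frac{\log^{2/3}(ek/j)}{j^{2/3}}\Big)\le C(\gamma\chi^2)^{2/3}\big(\Lambda^{2/3}+k^{1/3}\big).\qquad■$$

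## 5 Minimax Lower Bounds

Throughout this section, visits are independent Bernoulli$(\delta)$ variables.

**Proposition 1** (Lower bound, every channel). *In the setting of Theorem 1, let $0<A<\varrho(B)L^{1/3}$. For large $T$, every estimator has an admissible path on which its maximal error exceeds $Ar$ with probability greater than $\eta$.*

*Proof.* By scaling and Helly's theorem, there are $L'<L$, $\theta>0$, an interior $p$, a function $y$, and functions $z^1,\dots,z^M$ with $M\le k$, such that
$$\operatorname{Lip}z^i\le L',\qquad\|z^i-y\|_p^2\le1-3\theta,\qquad\operatorname{rad}\{z^i(0)\}>A.$$
Taper as in Lemma 1 over a large integer horizon $H$, subtract the common value at $H$, and approximate $y$ in $L^2$. We may then assume that $\operatorname{Lip}z^i\le L$, that $z^i(H)=0$, that $y$ is continuous, and that $\|z^i-y\|_{p,H}^2\le1-2\theta$.

Let $w=\lceil rT\rceil$. Place $J=\lfloor T/(4Hw)\rfloor$ consecutive segments of length $2Hw$ in the second half of the horizon, with midpoints $t_j$. Draw independent uniform labels $i_j\in\{1,\dots,M\}$. On segment $j$ put
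$$p_s=p+r\,z^{i_j}(|s-t_j|/w),$$
and put $p_s=p$ elsewhere. All these paths are admissible for large $T$.

Let $P_i$ be the law of the data on the first half of a segment with label $i$. Let $Q$ be the corresponding law with $y$ in place of $z^i$. By Taylor expansion and $\delta wr^2/2\sim\ell$, the variable $\log(dQ/dP_i)$ has, under $Q$, mean $(\|z^i-y\|_{p,H}^2+o(1))\ell$ and variance $O(\ell)$. Chebyshev's inequality gives
$$\int\min_idP_i\ \ge\ e^{-(1-\theta)\ell}\,Q\Big(\max_i\log\frac{dQ}{dP_i}\le(1-\theta)\ell\Big)\ \ge\ \tfrac12e^{-(1-\theta)\ell}.$$

Whatever is output at $t_j$, it is farther than $Ar$ from the truth for at least one label. Condition on all earlier labels and data, and on the estimator's randomness. The probability of failure at $t_j$ is then at least $M^{-1}\int\min_idP_i$. Hence some failure occurs with probability at least
$$1-\exp\big(-Je^{-(1-\theta)\ell}/(2M)\big).$$
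Since $J\asymp(T/\ell)^{1/3}$, we have $Je^{-(1-\theta)\ell}/\eta\asymp e^{\theta\ell}\ell^{-1/3}\to\infty$. As $\eta\le\eta_0<1$, the failure probability eventually exceeds $\eta$, on average and therefore for some path. ∎

The proof uses up to $k$ alternatives per segment. Two do not always suffice.

**Proposition 2** (The exact loss of the two-point method). *Every identifiable channel satisfies $\varrho(B)\le2^{1/6}\omega(B)$, and $2^{1/6}$ cannot be replaced by a smaller constant.*

*Proof.* By (10) and Helly's theorem, $\varrho(B)^2$ is the supremum of $\operatorname{Var}z(0)$ over $p$, $y$ and finitely supported random $z$ with $\operatorname{Lip}z\le1$ and $\|z-y\|_p\le1$. Let $z'$ be an independent copy and $\zeta=(z-z')/2$. Then $\operatorname{Lip}\zeta\le1$ and $\mathbb E\|\zeta\|_p^2\le1/2$. Scaling and Jensen's inequality give
$$\operatorname{Var}z(0)=2\,\mathbb E\|\zeta(0)\|_2^2\le2\omega^2\,\mathbb E\|\zeta\|_p^{4/3}\le2^{1/3}\omega^2.$$

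For sharpness, let $k=2d$ and $E=\{(x,-x):x\in\mathbb R^d,\ \sum_ix_i=0\}$. Let $P$ and $P'$ be the orthogonal projections onto $E$ and onto its orthogonal complement in $\mathcal Z$. For $N\ge1$ and small $\beta>0$,
$$B=k^{-1}\mathbf 1\mathbf 1^\top+\beta(P+NP')$$
is an identifiable channel. As $\beta\to0$, uniformly in $p$ and $x$,
$$|x|_p^2=(1+o(1))\,k\beta^2\big(\|Px\|_2^2+N^2\|P'x\|_2^2\big).$$
Common factors do not affect $\varrho/\omega$, so we may use the quadratic form in parentheses. Denote its constants by $\varrho_N$ and $\omega_N$.

Take $z^i=(h-\tau)_+(e_i-e_{d+i})/2$ for $i\le d$, and let $y$ be their average. Each $z^i-y$ is a ramp in $E$ with Euclidean speed $v=\sqrt{(1-1/d)/2}$. With $h^3=3/v^2$, these ramps have norm one, and the points $z^i(0)$ form a regular simplex of radius $vh$. Thus $\varrho_N\ge(3v)^{1/3}$.

As $N\to\infty$, near-extremal functions for $\omega_N$ converge locally uniformly along subsequences. Any limit takes values in $E$, has $\operatorname{Lip}z\le1$, and satisfies $\int\|z\|_2^2\le1$. On $E$ we have $\|x\|_2\le\|x\|_1/2$, so (1) gives $\limsup_N\omega_N\le(3/2)^{1/3}$. Therefore
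$$\liminf_N\varrho_N/\omega_N\ge(2v)^{1/3}=(2-2/d)^{1/6}.$$
Let $d\to\infty$. ∎

**Proposition 3** (Lower bound, large alphabets). *Let $B=\beta I+(1-\beta)k^{-1}\mathbf 1\mathbf 1^\top$ with $0<\beta\le1/k$, and let $\eta\le1/8$. Suppose that*
$$\varepsilon:=\big(\gamma\chi^2(\sqrt k+\log(1/\eta))\big)^{1/3}\le k^{-1/2}.$$
*Then every estimator has an admissible path on which its error at round $T$ is at least $c\varepsilon$ with probability greater than $\eta$, where $c>0$ is absolute.*

*Proof.* All signal probabilities lie in $[1/(2k),2/k]$. It follows that $\kappa=1/\beta$, that $1\le k\beta^2\chi^2\le2$, and that $\mathrm{KL}(Bp\|Bp')\le4\|p-p'\|_2^2/\chi^2$. Consider a path that moves at full speed from $p$ to $p+x$, arriving at round $T$. Its divergence from the constant path is at most
$$4\|x\|_2^2\,(1+\|x\|_1/\gamma)/\chi^2 .$$
Let $c_1$ be a small absolute constant.

If $\sqrt k\le\log(1/\eta)$, or if $k$ is below a fixed absolute constant, take $p=(e_1+e_2)/2$ and $x=c_1\varepsilon(e_1-e_2)$. The divergence is less than $\frac13\log(1/\eta)$. Every test between the two paths errs under one of them with probability at least $e^{-\mathrm{KL}}/4>\eta$ [16, Theorem 2.2].

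Otherwise take $p=u$ and $x=c_1\varepsilon k^{-1/2}(v,-v)$ with $v\in\{0,1\}^d$ and $d=\lfloor k/2\rfloor$, padding with a zero if necessary. The Varshamov–Gilbert bound [16, Lemma 2.9] supplies at least $2^{d/8}$ such $v$ at mutual Hamming distance at least $d/8$. The endpoints lie in $\Delta_k$ and are separated by a constant multiple of $\varepsilon$. All divergences are at most $Cc_1^2k$, so Fano's inequality gives error probability at least $1/2$. ∎

For $\eta\le1/T$, this matches Theorem 3(b) up to an absolute constant wherever both apply. For example, take $\beta=1/k$, $L=\delta=1$, $T=k^5$, $\eta=1/T$ and $t_0=\lfloor T/2\rfloor$. The minimax error has order $(k^{3/2}/T)^{1/3}$. The bound of [9] exceeds it by a factor of order $k^{1/2}\log^{1/3}k$, and even the $m$-free bound exceeds it by $k^{1/6}\log^{1/3}k$. The example also rules out replacing $\kappa\sqrt m$ by $\chi$ alone with an absolute constant, a possibility raised in [9].

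## 6 Extensions and Remarks

**Related work on drifting distributions.** Mazzetto and Upfal [11] determine minimax rates for directly observed drifting distributions in total variation, and Mazzetto [10] adapts to unknown drift. Those results identify rates rather than constants and involve no channel. The model, the deconvolved window average and the visit-count bound used here come from [9].

**Related work on exact constants.** The reduction of sup-norm risk to optimal recovery, and the use of many independent bumps in the lower bound, are due to Korostelev [6] and Donoho [1]. Korostelev and Nussbaum [7] treat densities. Taking the centre of the smallest ball around all compatible values is the central algorithm of optimal recovery [12]. For scalar linear functionals, two-point bounds are tight up to constants in great generality [14]. The additions here are the exact constant for a vector target under a general channel and adaptive visits, and the sharp comparison in Proposition 2.

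**Related work on adaptation.** Adaptation in sup-norm goes back to Lepski [8], and multiscale constraints with sharp calibration appear in [2]. Theorem 2 rests on the further observation in Lemma 3 that unexplained drift and current noise share one budget. The estimator of Theorem 3 follows the idea of polyhedral estimation [5], with a separate window for each sparsity level.

**Unresolved questions.** Theorems 1 and 2 keep $B$ fixed and give no convergence rate for their $o(1)$ terms. Outside the equality cases of (2), $\varrho(B)$ is given variationally. For $k\ge3$, we have not determined the best constant when $L$ is unknown. The finite-sample bound is shown to be optimal on the family in Proposition 3, not for each channel separately.

## 7 Significance for Education

Consider the guess/slip channel of [9], with guess rate $g<1/2$ and slip rate $s<1/2$. The probability of a correct response can equal $1/2$, so $\iota=2(1-g-s)^2$. Dividing (3) by $\sqrt2$, the minimax simultaneous error in the mastery probability is
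$$(1+o(1))\Big(\frac{L\log(T/\eta^3)}{4(1-g-s)^2\,\delta T}\Big)^{1/3}.$$

### 7.1 A Worked Illustration

For the two skills considered in [9], with $L=1$ and $\eta=0.05$, the leading term takes the following values.

| | $\delta$ | $1-g-s$ | $T=10^5$ | $T=10^6$ |
|---|---|---|---|---|
| Frequent, clean skill | 0.20 | 0.50 | 0.101 | 0.048 |
| Rare, noisy skill | 0.05 | 0.25 | 0.254 | 0.122 |

### 7.2 Design Implications

With two hidden states, assessment formats should be compared by their least Fisher information $\iota$, whatever the number of response categories. By Theorem 2, at fixed confidence a tutor loses nothing to first order by not knowing the learning speed or the practice frequency.

### 7.3 A Cautionary Note on Short Horizons

The table gives leading terms, not certified confidence radii. Proposition 3 shows that, with many hidden states, a $\sqrt k$ term can dominate the logarithm over a long range of horizons. Theorem 3 is the relevant guarantee in that range.

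## AI-Assistance Disclosure

This paper was written by Claude (Anthropic). Its proofs have not been independently refereed.
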